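\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\oW}{\overline{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title[Worst-case errors for feedforward neural networks]{Worst-case errors for approximation using multilayer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep networks with a continuous activation function are known to show two kinds of behavior on $C([0,1]^d)$: the errors of best approximation may decay arbitrarily slowly, or the networks of one fixed size may be dense. We determine all the behaviors that occur. Up to a constant factor in the number of units, the sequences of worst-case errors are exactly the submultiplicative sequences. Each of them is realized, in all dimensions at once, by a quadratic spline with integer knots. For every activation function whose networks of some fixed size reproduce the triangle wave, we prove that the worst-case error is given by the entropy of the univariate networks sampled at the integers. Without this hypothesis the number of variables matters, in spite of Kolmogorov's superposition theorem: there is an activation function which gives geometric convergence for all continuous functions of one variable, and arbitrarily slow convergence, at any depth, for functions of two variables.
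\end{abstract}

\maketitle

\section{Introduction}

A feedforward neural network with activation function $\sigma\in C(\R)$, input $x\in\R^d$ and $n$ units computes
\[
 u_i(x)=\sigma(t_i(x)),\qquad t_i(x)=w^i\cdot x+b_i+\sum_{j<i}c_{ij}\,u_j(x),\qquad i=1,\dots,n,
\]
and returns an affine function of $x,u_1(x),\dots,u_n(x)$. The depth of unit $i$ is one more than the largest depth of a unit $j$ with $c_{ij}\neq0$, and is one if there is no such unit. We write $\NN_{r,n}=\NN_{r,n}^{\sigma,d}$ for the set of functions computed with at most $n$ units, all of depth at most $r$. We allow $r=\infty$, and then omit the index $r$. With $I=[0,1]$, the error of best approximation in $X=C(I^d)$ or $X=L^1(I^d)$ is
\[
 E(f,\NN_{r,n})_X=\inf_{g\in\NN_{r,n}}\|f-g\|_X .
\]
If $\sigma$ is not a polynomial, as we assume throughout, this error tends to zero for every $f\in X$; see \cite{LLPS}.

Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite{ALRV} asked how slow this convergence can be for a general continuous function. They proved that it can be arbitrarily slow in two situations: for one hidden layer, $d\ge2$ and any $\sigma$, and for any number of layers if $\sigma$ is rational or a spline with finitely many pieces. Quantitative results of this kind are in \cite{G}. Yarotsky's bound on the number of sign changes \cite[proof of Theorem~5]{Y1} gives the same conclusion for piecewise Pfaffian activation functions.

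At the other extreme, Maiorov and Pinkus \cite{MP} constructed a $\sigma$ for which the networks of one fixed size are dense in $C(I^d)$. Many such \emph{superexpressive} activation functions are now known \cite{GI,Y1,SYZ2,LSYZ,CWW}. By Kolmogorov's superposition theorem, superexpressiveness does not depend on $d$, and for this reason the theory is often developed for $d=1$ only \cite{Y1,Y2}.

To compare the two extremes, consider the \emph{worst-case error}
\[
 W_{r,n}=W^{\sigma,d}_{r,n}=\sup\big\{E(f,\NN_{r,n})_{C(I^d)}\colon f\in C(I^d),\ \|f\|_\infty\le1\big\}.
\]
Let $\oW_{r,n}\le W_{r,n}$ be the same supremum with the error measured in $L^1(I^d)$. The sequence $W_{r,n}$ is submultiplicative in $n$. Hence, for given $\sigma$, $d$ and $r$, exactly one of the following cases holds:
\begin{itemize}
 \item[(L)] $W_{r,n}=1$ for all $n$. This is the case of arbitrarily slow convergence.
 \item[(G)] $W_{r,n}>0$ for all $n$, and $W_{r,n}\to0$ at least geometrically.
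 \item[(U)] $W_{r,n}=0$ for some $n$.
\end{itemize}
To our knowledge, no continuous activation function was known to be in case (G) for networks of unrestricted depth. The closest results concern Lipschitz target functions: the root-exponential rate of \cite{YZ} and the geometric rate of \cite{SYZ1}. The latter uses the floor function, the exponential and a step function in a fixed order. These become superexpressive once they may be composed freely \cite[Theorem~3]{Y1}.

In this paper we describe what lies between (L) and (U). Let $\Lambda(t)=\operatorname{dist}(t,2\Z)$ be the triangle wave. We say that $\sigma$ \emph{rounds} if there is $n_0$ such that, on every compact interval, $\Lambda$ is a uniform limit of elements of $\NN_{n_0}^{\sigma,1}$. Every superexpressive $\sigma$ rounds, and so does every $\sigma$ that equals $\Lambda$ on a half-line. In Section~\ref{sec:entropy} we attach to $\sigma$ an entropy $h_n\in[0,\infty]$, which counts the sequences $(g(1),\dots,g(M))$ with $g\in\NN_n^{\sigma,1}$. We prove that, if $\sigma$ rounds, then in every dimension
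\[
 W_{Cn}\le 2^{-h_n}\le4\,\oW_n\le 4\,W_n\qquad\text{for all } n\in\N .
\]
Thus (L), (G) and (U) correspond to zero, finite positive, and infinite entropy. In particular, for these activation functions, any rate in $L^1(I)$ that is valid for all continuous functions, however slow, implies a geometric rate in $C(I^d)$ for every $d$.

In Section~\ref{sec:prescribed} we show that submultiplicativity is the only restriction on the worst-case errors. For every sequence in $[0,1]$ with $\eps_{n+m}\le\eps_n\eps_m$ there is a continuous quadratic spline $\sigma$ with integer knots such that, in every dimension,
\[
 W_{Cn}\le\eps_n\quad\text{and}\quad \eps_{Cn}\le W_n\qquad\text{for all } n\in\N .
\]
For instance, the number of units needed for accuracy $\eps$ on the whole unit ball of $C(I^d)$ can have exact order $\log(1/\eps)$, $\sqrt{\log(1/\eps)}$ or $\log\log(1/\eps)$. The depths at which (L) turns into (G), and (G) into (U), can also be prescribed up to an additive constant. So the negative result of \cite{ALRV} for splines can fail in every possible way when infinitely many pieces are allowed.

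In Section~\ref{sec:dimension} we show that the negative result for deep networks, unlike superexpressiveness, can depend on the number of variables. We give an explicit $\sigma$ with $W_{1,n}\le2^{-n}$ for $d=1$ which is in case (L), with unrestricted depth, for every $d\geq2$.

Szemer\'edi's theorem is the main tool in Sections~\ref{sec:entropy} and~\ref{sec:prescribed}. In the first it finds information stored in $\sigma$, and in the second it shows that information can be hidden from networks that are not deep enough. As in the works quoted above, the weights are unrestricted, and we make no claim about numerical use.

\section{An entropy formula for feedforward neural networks with several hidden layers}
\label{sec:entropy}

The sets $\NN_{r,n}$ are invariant under multiplication by scalars and under affine substitutions in the input, and $\NN_{r,n}+\NN_{r,m}\subseteq\NN_{r,n+m}$. Logarithms are to base $2$. For $0<\gamma\le1/2$, an $M$-element set has at most $2^{\psi(\gamma)M}$ subsets of size at most $\gamma M$, where the binary entropy $\psi(\gamma)$ tends to $0$ with $\gamma$.

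We begin by justifying the list (L), (G), (U). For the uniform norm this belongs to the general theory of Almira and Oikhberg \cite{AO}. We include a proof because we also need continuous target functions with errors in $L^1$.

\begin{prop}\label{prop:basic}
Let $r\in\N\cup\{\infty\}$.
\begin{itemize}
\item[(a)] We have $W_{r,n+m}\le W_{r,n}W_{r,m}$ for all $n,m\in\N$.
\item[(b)] If $\inf_nW_{r,n}>0$, then for every null-sequence $\{\eps_n\}$ there is $f\in C(I^d)$ with $E(f,\NN_{r,n})_{C(I^d)}\ge\eps_n$ for all $n$. If $\inf_n\oW_{r,n}>0$, the same holds with the error measured in $L^1(I^d)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) For $g\in\NN_{r,n}$ we have $E(f,\NN_{r,n+m})\le E(f-g,\NN_{r,m})\le W_{r,m}\|f-g\|_\infty$.

(b) Let $c\in(0,1)$ be smaller than the infimum. Put $a_j=A(c/4)^j$ for $j\ge0$, with $A>0$ so large that $\eps_n\le a_1$ for all $n$. Choose $n_0<n_1<\cdots$ with $\eps_n\le a_{j+2}$ for $n>n_j$. We define $f_0,f_1,\dots$ in the unit ball of $C(I^d)$ recursively. By density, $\sum_{i<j}a_if_i$ is within $ca_j/4$ of $\NN_{1,m}$ for some $m$. Choose $f_j$ with $E(f_j,\NN_{r,n_j+m})\ge c$. Since $\sum_{i>j}a_i\le ca_j/3$, the function $f=\sum_ia_if_i$ satisfies
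\[
 E(f,\NN_{r,n_j})\ge ca_j\big(1-\tfrac14-\tfrac13\big)\ge a_{j+1}.
\]
For a given $n$, apply this with the smallest $j$ such that $n\le n_j$.
\end{proof}

Now we define the entropy. Let $T(t)=\max\{-1,\min\{1,t\}\}$ and
\[
 V_{r,n}(M)=\big\{\big(T(g(1)),\dots,T(g(M))\big)\colon g\in\NN_{r,n}^{\sigma,1}\big\}\subseteq[-1,1]^M .
\]
We give $\R^M$ the mean norm $M^{-1}\sum_k|y_k|$. Let $\Cov(V,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $V$, and put
\[
 h_{r,n}=\lim_{\delta\to0}\ \limsup_{M\to\infty}\ \frac1M\log\Cov\big(V_{r,n}(M),\delta\big)\in[0,\infty].
\]
The lower bound for the error is a volume comparison, and it holds for every $\sigma$. We regard functions on $I$ as functions of the first variable on $I^d$.

\begin{lemma}\label{lem:volume}
Let $h=h_{r,n}<\infty$. Let $f_0\in C(I)$ and $a>0$ satisfy $\|f_0\|_\infty+a\le1$. Then there is $f\in C(I)$ with $\|f\|_\infty\le1$ and
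\[
 E(f_0+af,\NN_{r,n})_{L^1(I^d)}\ge a\,2^{-h-2}.
\]
In particular, $2^{-h_{r,n}}\le4\,\oW_{r,n}$.
\end{lemma}

\begin{proof}
Put $\theta=a2^{-h-2}$ and suppose that all these errors are smaller than $\theta$. Fix $\delta>0$, let $M$ be large, and consider the cube
\[
 Y=\big(f_0(k/M)\big)_{k=1}^M+[-a,a]^M\subseteq[-1,1]^M .
\]
For $y\in Y$, the step function with value $y_k$ on $(\frac{k-1}M,\frac kM)$ is within $\delta$ in $L^1$ of some $f_0+af$. Hence it is at distance less than $\theta+\delta$ from some $g\in\NN_{r,n}$. By Fubini's theorem there are $s\in I$ and $x'\in I^{d-1}$ with
\[
 \frac1M\sum_{k=1}^M\Big|y_k-g\Big(\frac{k-s}M,x'\Big)\Big|\le\theta+\delta .
\]
Applying $T$ to $g$ does not increase the left side, so $y$ is within $\theta+\delta$ of $V_{r,n}(M)$. A ball of radius $\varrho$ has volume $(2\varrho M)^M/M!\le(6\varrho)^M$. Therefore
\[
 (2a)^M\le\Cov(V_{r,n}(M),\delta)\,\big(6(\theta+2\delta)\big)^M .
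\]
Letting $M\to\infty$ and then $\delta\to0$ gives $2a\le6\theta2^h=3a/2$, a contradiction.
\end{proof}

For the converse we need Szemer\'edi's theorem \cite{Sz}. We state it in the counting form that follows from the averaging argument of Varnavides \cite{V}.

\begin{theorem}[Szemer\'edi]\label{thm:Sz}
For every $L\ge2$ and $\gamma>0$ there are $c>0$ and $M_0$ such that, for $M\ge M_0$, every subset of $\{1,\dots,M\}$ with at least $\gamma M$ elements contains at least $cM^2$ arithmetic progressions with $L$ terms and positive difference.
\end{theorem}

The passage from positive entropy to a shattered set of positive density is familiar in topological dynamics \cite{KL}. It rests on lemmas of Sauer--Shelah type \cite{KM,DSS}, one of which we reprove below.

\begin{lemma}\label{lem:shatter}
Let $Q\ge2$ be an integer with $h_n>\log(Q-1)$, and let $m\in\N$. Then there are $Q$ disjoint closed intervals of equal positive length with the following property. For every sequence $J_1,\dots,J_m$ of intervals taken from among them, there is $g\in\NN_n^{\sigma,1}$ with $T(g(k))\in J_k$ for $k=1,\dots,m$.
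\end{lemma}

\begin{proof}
\emph{Step 1.} Let $F$ be a set of words of length $M$ over an alphabet with at most $q$ letters. Say that $F$ shatters a set $S$ of positions if there are $Q$-element sets of letters $B_k$, $k\in S$, such that every element of $\prod_{k\in S}B_k$ is the restriction of a word in $F$. If $F$ shatters no set of size $s$, then
\begin{equation}\label{eq:sauer}
 \#F\le(Q-1)^M\sum_{i<s}\binom Mi2^{qi}.
\end{equation}
This is clear if $M=0$, and if $s=0$, when $F$ is empty. For the induction on $M$, let $F'$ be the set of prefixes of length $M-1$. For a $Q$-element set $B$ of letters, let $F_B$ consist of the prefixes that can be continued in $F$ by every letter of $B$. Since $\ell\le Q-1+\binom\ell Q$ for all $\ell\geq 0$, we have $\#F\le(Q-1)\#F'+\sum_B\#F_B$. Now $F'$ shatters no set of size $s$, and no $F_B$ shatters a set of size $s-1$. There are at most $2^q$ sets $B$, so Pascal's identity gives \eqref{eq:sauer}.

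\emph{Step 2.} Choose $\log(Q-1)<a'<a<h_n$. Choose $\delta\in(0,1)$ with $\Cov(V_n(M),\delta)\ge2^{aM}$ for infinitely many $M$, and an integer $p\ge4/\delta$ with $\psi(1/p)<a-a'$. Cut $\R$ into half-open intervals of length $\delta/(2p)$ and color them cyclically with $p$ colors. If one color is removed, the closures of the remaining components are disjoint intervals of equal length less than $\delta/2$. We use those that meet $[-1,1]$ as letters. Their number is at most some $q=q(\delta)$.

For each $y\in V_n(M)$ choose a color taken by at most $M/p$ coordinates of $y$. Record this color, the set of these coordinates, and the word formed by the letters that contain the other coordinates. Two vectors with the same record are at distance at most $\delta/2+2/p\le\delta$. The color and the set can be chosen in at most $p2^{\psi(1/p)M}$ ways. Hence, for infinitely many $M$, one such choice occurs with at least $2^{a'M}$ different words.

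Choose $\gamma\in(0,1/2)$ with $\log(Q-1)+\psi(\gamma)+q\gamma<a'$. By \eqref{eq:sauer}, these words shatter a set of at least $\gamma M$ positions. At least $2^{-q}\gamma M$ of the positions have the same set $B_k$. For large $M$, Theorem~\ref{thm:Sz} gives among them a progression $k_0+v,\dots,k_0+mv$. Replacing each network $g(t)$ by $g(k_0+vt)$ finishes the proof.
\end{proof}

We have no control over the location of these intervals. The triangle wave spreads them out, by a version of the dilation theorems studied by Alon and Peres \cite{AP}.

\begin{lemma}\label{lem:dilate}
Let $R\in\N$, and let $2^{16}R^9$ disjoint closed intervals of length $\delta>0$ be given. Then there is $w\in\R$ such that, for every $y\in[0,1]$, the inequality $|\Lambda(wt)-y|\le2/R$ holds for all $t$ in one of the intervals.
\end{lemma}

\begin{proof}
Put $K=256R^4$ and $N=2R^2$, so that there are $K^2R$ intervals. The left endpoints of every $(KR)$-th interval form points $s_1<\dots<s_K$ with gaps at least $KR\delta$. Let $w$ be uniformly distributed on $[0,1/(R\delta)]$. For $\nu\in\N$ and $j\ne l$, the mean of $e^{i\pi\nu w(s_j-s_l)}$ has modulus at most $1/K$. So $S_\nu=\sum_je^{i\pi\nu ws_j}$ has mean square at most $2K$, and we can fix $w$ with $\sum_{\nu=1}^{N-1}|S_\nu|\le N\sqrt{2K}$.

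The Fej\'er kernel $\Phi(t)=\sum_{|\nu|<N}(1-|\nu|/N)e^{i\pi\nu t}$ satisfies $\Phi(t)\le1/(N\Lambda(t)^2)$. Moreover,
\[
 \sum_{j=1}^K\Phi(ws_j-y)\ge K-2N\sqrt{2K}>K/2 .
\]
Hence $\Lambda(ws_j-y)\le\sqrt{2/N}=1/R$ for some $j$. The claim follows because $\Lambda$ is $2$-periodic and $1$-Lipschitz, $\Lambda(y)=y$, and $w\delta\le1/R$.
\end{proof}

A \emph{mixed network} is one in which each unit uses either $\sigma$ or $\Lambda$. Since $|t|=A\Lambda(t/A)$ for $|t|\le A$, one $\Lambda$-unit computes the maximum or the minimum of two bounded quantities, and two such units compute $T$. The last preparation takes us from sequences to functions. Shifted grids are used as in Kolmogorov's theorem, and the median as in \cite{LuSYZ}.

\begin{lemma}\label{lem:median}
Let $r,n\in\N$ and $\eps>0$. Suppose that for all $m\in\N$ and $y\in[-1,1]^m$ there is a univariate mixed network $g$, of depth at most $r$ and with at most $n$ units, such that $|g(k)-y_k|\le\eps$ for $k=1,\dots,m$. Then every $f$ in the unit ball of $C(I^d)$ has distance at most $\eps$ from the mixed networks of depth at most $r+C_d$ with at most $C_dn$ units. Here $C_d$ depends only on $d$.
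\end{lemma}

\begin{proof}
For $k\in\Z$ and $\theta\in[0,1]$, the map $t\mapsto t-\Lambda(2t)/2$ sends $k+\theta$ to $k+\max\{0,2\theta-1\}$. Put $P=2d+1$ and let $S$ be the $\lceil\log P\rceil$-fold iterate of this map. Then $S(t)=\fl t$ whenever the fractional part $\{t\}$ is at most $1-1/P$. For $M\in\N$ and $l=0,\dots,2d$ define
\[
 \kappa_l(x)=1+\sum_{i=1}^d(M+1)^{i-1}S(Mx_i+l/P).
\]
Call $l$ good for $x\in I^d$ if $\{Mx_i+l/P\}\le1-1/P$ for all $i$. Each coordinate excludes at most one $l$, so at least $d+1$ indices are good for $x$.

If $l$ is good for $x$, then $\kappa_l(x)$ is an integer between $1$ and $(M+1)^d$, and it determines a cube of side $1/M$ that contains $x$. Choose $g_l$ to be within $\eps$, at each such integer, of a value of $f$ on the corresponding cube. Then $|g_l(\kappa_l(x))-f(x)|\le\eps+o(1)$ for all good $l$, uniformly in $x$ as $M\to\infty$. The median of the $2d+1$ numbers $g_l(\kappa_l(x))$ satisfies the same estimate. It is computed by a number of maxima and minima that depends only on $d$.
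\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:entropy}
Suppose that $\sigma\in C(\R)$ rounds, and let $d\in\N$. There is $C=C(\sigma,d)\in\N$ such that
\begin{equation}\label{eq:formula}
 W_{Cn}\le2^{-h_n}\le4\,\oW_n\le4\,W_n\qquad\text{for all }n\in\N .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $h_n=0$ for all $n$, then case \emph{(L)} holds. For every null-sequence $\{\eps_n\}$ there is $f\in C(I^d)$ with $E(f,\NN_n)_{L^1(I^d)}\ge\eps_n$ for all $n$.
\item[(b)] If all $h_n$ are finite and not all are zero, then case \emph{(G)} holds. There are $C'\in\N$ and a single $f$ in the unit ball of $C(I^d)$ with $E(f,\NN_n)_{L^1(I^d)}\ge W_{C'n}$ for all $n$.
\item[(c)] If $h_n=\infty$ for some $n$, then case \emph{(U)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:volume}, only the first inequality in \eqref{eq:formula} needs proof, and we may assume $h_n>0$. Since $\sigma$ rounds, a mixed network with $N$ units is a uniform limit on $I^d$ of elements of $\NN_{n_0N}$. Put $C_1=5n_0C_d$.

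First apply Lemma~\ref{lem:shatter} with $Q=2$. An affine map followed by $T/2$ sends the two intervals to $-1/2$ and $1/2$. So Lemma~\ref{lem:median} applies with $n+4$ units and $\eps=1/2$, and it gives $W_{C_1n}\le1/2$.

Next suppose that $h_n\ge16+9k$ with $k\in\N$. Apply Lemmas~\ref{lem:shatter} and~\ref{lem:dilate} with $R=2^k$ and $Q=2^{16}R^9$. The mixed networks $2\Lambda(wT(g))-1$ satisfy the hypothesis of Lemma~\ref{lem:median} with $\eps=4/R$. Hence $W_{C_1n}\le2^{2-k}$. If $h_n=\infty$, this gives $W_{C_1n}=0$. If $86\le h_n<\infty$, the largest admissible $k$ satisfies $k-2\ge(h_n-43)/9\ge h_n/18$.

In all cases $W_{C_1n}\le2^{-h_n/86}$. Proposition~\ref{prop:basic}(a) now gives \eqref{eq:formula} with $C=86C_1$. Together with Proposition~\ref{prop:basic}, this proves everything except the existence of $f$ in (b).

For this, put $a_0=1/2$ and $a_{j+1}=a_j2^{-h_{2^j}-4}$, so that $\sum_ja_j\le1$. By Lemma~\ref{lem:volume} we can choose $f_0,f_1,\dots$ in the unit ball of $C(I)$ such that $\sum_{i\le j}a_if_i$ has $L^1$-distance at least $4a_{j+1}$ from $\NN_{2^j}$. Let $f=\sum_ia_if_i$, and choose $m$ with $W_m\le1/16$. Since $\sum_{i>j}a_i\le2a_{j+1}$, we get
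\[
 E(f,\NN_{2^j})_{L^1}\ge2a_{j+1}=\prod_{i=0}^j2^{-h_{2^i}-4}\ge\prod_{i=0}^jW_{C2^i}W_m\ge W_{(C+m)2^{j+1}}.
\]
Taking $n\le2^j<2n$ proves (b) with $C'=4(C+m)$.
\end{proof}

\begin{remark}
(i) An arbitrary $\sigma\in C(\R)$ is superexpressive if and only if it rounds and $h_n=\infty$ for some $n$. This follows from Lemma~\ref{lem:volume} and Theorem~\ref{thm:entropy}(c).

(ii) By the Tietze extension theorem and affine invariance, $W_{r,n}$ does not change if $I^d$ is replaced by any compact set with nonempty interior.

(iii) A network with $r$ layers of $n$ units belongs to $\NN_{r,rn}$. Conversely, suppose that $\sigma$ is affine and nonconstant on some interval, as in all the examples below. Then units can copy bounded values to the next layer, so on $I^d$ every element of $\NN_{r,n}$ is computed by $r$ layers of $n+d+1$ units.
\end{remark}

\section{Feedforward neural networks with prescribed worst-case errors}
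\label{sec:prescribed}

The activation functions of \cite{MP,GI} contain a dense list of functions, any of which can be read by a few units. We also store a list, but we put its entries at positions that can only be reached by evaluating a polynomial of high degree. The activation function must offer no shortcut to these positions. This is a real constraint: the floor function together with any nonpolynomial analytic piece is already superexpressive \cite[Theorem~3]{Y1}.

Fix a nondecreasing function $\beta\colon\N\to\N_0\cup\{\infty\}$. A \emph{table of level} $\rho\in\N$, where $\beta(\rho)\ge1$, is a finite sequence $y_1,\dots,y_m$ of dyadic rationals in $[0,1]$. If $\beta(\rho)<\infty$, we require them to be multiples of $2^{-\beta(\rho)}$.

Put $D=2^{\rho-1}$ and choose $B=B(\rho,m)\in\N$ such that
\begin{equation}\label{eq:generic}
 \sum_{i=0}^\ell(-1)^i\binom\ell i(B+j_i)^D\ne0
\end{equation}
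whenever $\ell\le D$ and $j_0,\dots,j_\ell\in\{1,\dots,m\}$ are distinct. Such a $B$ exists. Indeed, any $D+1$ distinct translates of $t^D$ are linearly independent, so each of these finitely many sums is a nonzero polynomial in $B$.

Enumerate the tables of all levels by $\nu=1,2,\dots$. The \emph{addresses} of the $\nu$-th table are the integers
\[
 A_\nu+(B+j)^D,\qquad j=1,\dots,m,
\]
where $A_\nu\in\N$ is chosen larger than $\nu$ times every address of an earlier table. Let $\sigma$ take the value $y_j$ at the $j$-th address of each table, and the value $0$ at all other nonnegative integers. Extend $\sigma$ to $[0,\infty)$ by linear interpolation, and put
\[
 \sigma(t)=t^2\quad\text{for }-1\le t\le0,\qquad\quad\sigma(t)=\Lambda(t)\quad\text{for }t\le-1 .
\]
Then $\sigma\colon\R\to[0,1]$ is Lipschitz continuous and rounds. For $k\in\Z$ and $\theta\in[0,1]$ we write $\sigma(k+\theta)=\pi_k(\theta)$, where $\pi_k$ is a polynomial of degree at most two.

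In the next three lemmas we fix $r\in\N$ with $\beta(r)<\infty$, and we put
\[
 p=2^{r-1},\qquad L=(p+1)(p+2).
\]
A \emph{high address} is an address of a table of level greater than $r$. An integer $k\ge0$ is a \emph{high value} if $k$ or $k+1$ is a high address. If $k\geq 0$ is not a high value, then $\sigma(k)$ and $\sigma(k+1)$ are multiples of $2^{-\beta(r)}$, and both vanish if $\beta(r)=0$. So there are at most $2^{4\beta(r)}$ possibilities for this pair.

\begin{lemma}\label{lem:avoid}
There is a number $Z$ such that no polynomial of degree at most $p$ takes, at the points $1,\dots,L$, distinct values that are all high addresses larger than $Z$.
\end{lemma}

\begin{proof}
By Lagrange interpolation there is $\kappa\in\N$ such that
\[
 \max_{1\le k\le L}|P(k)|\le\kappa\max_{k\in S}|P(k)|
\]
for all polynomials $P$ of degree at most $p$ and all $S\subseteq\{1,\dots,L\}$ with $p+1$ elements. Let $Z\ge 0$ bound the addresses of the first $\kappa$ tables.

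Suppose that $P$ is a counterexample, and let $\nu>\kappa$ be the largest index of a table that it meets. The addresses of earlier tables are smaller than $A_\nu/\nu<\max_k|P(k)|/\kappa$. Hence at most $p$ of the values $P(k)$ belong to earlier tables. Split $\{1,\dots,L\}$ into $p+1$ blocks of $p+2$ consecutive integers. One block is mapped entirely into table $\nu$, and the difference of order $p+1$ of $P$ on this block vanishes. This contradicts \eqref{eq:generic}, since $p+1\le2^r\le D$.
\end{proof}

\begin{lemma}\label{lem:few}
For all $n\in\N$ and $\delta\in(0,1/2)$ there are $H$ and $M_0$ with the following property. For every univariate network of depth at most $r$ with $n$ units and every $M\ge M_0$, there is a set $X\subseteq\{1,\dots,M\}$ with $\#X\ge(1-\delta)M$ on which each of the functions $\fl{t_1},\dots,\fl{t_n}$ takes at most $H$ high values.
\end{lemma}

\begin{proof}
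We treat the units in order, and remove at most $\delta M/n$ points for each. Suppose that $X$ and $H$ have been found for the units $j<i$. Color each $x\in X$ by the following information:
\begin{itemize}
\item the integers $\fl{2^{p+1}\{t_j(x)\}}$ for $j\le i$;
\item the polynomials $\pi_{\fl{t_j(x)}}$ for $j<i$;
\item whether $\fl{t_i(x)}$ is a high address.
\end{itemize}
For each $j<i$ at most $3+2^{4\beta(r)}+H$ polynomials occur. Thus the number of colors is at most some $K$ that does not depend on the network or on $M$.

Let $r_j$ be the depth of unit $j$, and put $p_j=2^{r_j-1}\le p$. We claim that on a monochromatic arithmetic progression, $t_j$ and $\fl{t_j}$ agree with polynomials of degree at most $p_j$, for all $j\le i$. Assume this for all $l<j$. Then $u_l$ is a fixed polynomial of degree at most two in $t_l-\fl{t_l}$, so it has degree at most $2p_l$. Only units with $r_l<r_j$ enter $t_j$, so $t_j$ has degree at most $p_j$. The differences of order $p_j+1$ of $\fl{t_j}$ therefore equal those of $-\{t_j\}$. They are integers, and by the choice of the colors they have modulus less than $2^{p_j+1}2^{-p-1}\le1$. Hence they vanish, which proves the claim.

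Let $c$ be given by Theorem~\ref{thm:Sz} for $L$ and $\gamma=\delta/(nK)$, and put $\eta=c/(2L^2)$. Call a high value \emph{rare} if it exceeds $Z$ and $\fl{t_i}$ takes it at no more than $\eta M$ points of $X$. At most $Z+1+1/\eta$ high values are not rare. So it suffices to show that, for large $M$, rare values are taken at no more than $\delta M/n$ points.

Otherwise at least $\gamma M$ of these points have the same color. They contain at least $cM^2$ progressions with $L$ terms. A progression is determined by two of its terms and their positions. Hence at most $L^2\eta M^2<cM^2$ of these progressions have two terms with the same value of $\fl{t_i}$. On any of the remaining ones, either $\fl{t_i}$ or $\fl{t_i}+1$, according to the color, is a polynomial of degree at most $p$ whose values are distinct high addresses larger than $Z$. This contradicts Lemma~\ref{lem:avoid}.
\end{proof}

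To count the outputs we must deal with unbounded weights. We reduce them modulo integers, as is done for generalized polynomials in \cite{AK}.

\begin{lemma}\label{lem:count}
We have $h_{r,n}\le4n\beta(r)$ for all $n\in\N$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ and let $M$ be large. In this proof $C$ denotes constants that depend neither on $M$ nor on the network. Given a network, take $X$ from Lemma~\ref{lem:few}. For $x\in X$ and $k=\fl{t_i(x)}$, let $(\alpha_i(x),\alpha_i'(x))$ be $(\sigma(k),\sigma(k+1))$ if $k$ is nonnegative and not a high value, and $(0,0)$ otherwise. We call $X$ and the functions $\alpha_i,\alpha'_i$ the \emph{data} of the network. There are at most $2^{(\psi(\delta)+4n\beta(r))M}$ possible data. Fix one of them.

A \emph{frame} is a list of at most $C$ integer-valued functions on $X$, bounded in modulus by $M^C$, which includes $1$ and $x$. We show by induction on $i$ that there is a family of at most $M^C$ frames such that, for every network with the given data, the restrictions of $u_1,\dots,u_i$ to $X$ lie in the real span of one frame of the family. We use the standard fact that $K$ affine functions on $\R^N$ have $O_N(K^N)$ sign patterns.

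For $i=0$ the frame $1,x$ suffices. Suppose that the frame $z_1,\dots,z_N$ works for the units before $i$, and write $t_i=\sum_lc_lz_l$ on $X$. Let $c_l'\in[0,2)$ be congruent to $c_l$ modulo $2$, and put $t'=\sum_lc'_lz_l$. Then $t_i-t'$ takes even integer values, and $|t'|\le M^C$. The function $\fl{t'}$ is determined by the signs of $\sum_lc'_lz_l(x)-k$ for $x\in X$ and integers $|k|\le M^C$. These are affine functions of $c'$, so there are at most $M^C$ possibilities for $\fl{t'}$. In the same way, there are at most $M^C$ sets of the form $\{x\in X\colon\sum_lc_lz_l(x)\ge s\}$ with $(c,s)\in\R^{N+1}$.

Partition $X$ into the following parts:
\begin{itemize}
\item the two sets where $t_i<-1$ and $\fl{t'}$ is even or odd;
\item the set where $-1\le t_i<0$;
\item the at most $H$ sets where $\fl{t_i}$ equals a given high value;
\item the rest of $X$.
\end{itemize}
By the preceding counts, there are at most $M^C$ possibilities for $\fl{t'}$ together with this partition. Put $\theta=\{t_i\}=t'-\fl{t'}$. On the last part $u_i=\alpha_i+(\alpha'_i-\alpha_i)\theta$. On each other part, $u_i$ is a polynomial of degree at most two in $\theta$ with constant coefficients. So $u_i$ lies in the span of the products $\mathbf 1_Y\,\alpha\,z\,z'$, where $Y$ is a part,
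\[
 \alpha\in\{1,\,2^{\beta(r)}\alpha_i,\,2^{\beta(r)}\alpha'_i\}\qquad\text{and}\qquad z,z'\in\{z_1,\dots,z_N,\fl{t'}\}.
\]
Adding these products to the frame completes the induction.

The output $g$ lies in the span of one of the final frames. Hence the numbers $g(x)-s$, with $x\in X$ and $s\in\delta\Z\cap[-1,1]$, have at most $M^C$ sign patterns. If two networks have the same data and the same pattern, their values of $T(g)$ differ by at most $\delta$ on $X$. The corresponding elements of $V_{r,n}(M)$ are then at distance at most $3\delta$. Thus
\[
 \Cov(V_{r,n}(M),3\delta)\le M^C\,2^{(\psi(\delta)+4n\beta(r))M}.
\]
Let $M\to\infty$ and then $\delta\to0$.
\end{proof}

The following theorem says that a unit at depth $r$ is worth about $\beta(r)$ binary digits.

\begin{theorem}\label{thm:depth}
For every nondecreasing $\beta\colon\N\to\N_0\cup\{\infty\}$ there is a Lipschitz continuous quadratic spline $\sigma\colon\R\to[0,1]$ with integer knots such that, for all $d,r,n\in\N$,
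\[
 W_{r,n}\ge2^{-4n\beta(r)},\qquad \oW_{r,n}\ge2^{-4n\beta(r)-2},\qquad W_{r+C_d,\,C_d(r+n)}\le2^{-n\beta(r)} .
\]
\end{theorem}

\begin{proof}
Take $\sigma$ as above. The first two inequalities are trivial if $\beta(r)=\infty$. Otherwise the second follows from Lemmas~\ref{lem:volume} and~\ref{lem:count}. It gives $W_{r,n}^m\ge W_{r,mn}\ge2^{-4mn\beta(r)-2}$ for all $m$, and hence the first.

For the third, we may assume $\beta(r)\ge1$. Let $\ell\le\beta(r)$ be a positive integer, and let $y\in[-1,1]^m$. Round $(y_j+1)/2$ to the nearest multiple of $2^{-n\ell}$, and write the result as $\sum_{i=0}^{n-1}2^{-i\ell}y^{(i)}_j$ with $y_j^{(i)}\in2^{-\ell}\Z\cap[0,1]$. Each $y^{(i)}$ is a table of level $r$, and these $n$ tables have the same $B$ and $D$.

Since $t^2=A^2\sigma(-t/A)$ on $[0,A]$, a chain of $r-1$ units computes $(B+j)^D$ for $j=1,\dots,m$. Then $n$ units in parallel compute the numbers $y_j^{(i)}$. This gives a network of depth at most $r$ with $r+n-1$ units that approximates each $y_j$ within $2^{-n\ell}$. Now apply Lemma~\ref{lem:median}. Every $\Lambda$-unit can be replaced exactly by one $\sigma$-unit, by subtracting a large even integer from its bias. Finally take $\ell=\beta(r)$, or let $\ell\to\infty$ if $\beta(r)=\infty$.
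\end{proof}

\begin{remark}
Given $r_1\le r_2$, let $\beta(r)$ be $0$ for $r\le r_1$, $1$ for $r_1<r\le r_2$, and $\infty$ for $r>r_2$. Then $\sigma$ is in case (L) for $r\le r_1$, in case (G) for $r_1+C_d<r\le r_2$, and in case (U) for $r>r_2+C_d$. In particular, a superexpressive activation function can satisfy the negative result of \cite{ALRV} up to any given depth. All these examples can be made strictly increasing, since $\sigma(t)$ and $\sigma(t)+3t$ define the same sets $\NN_{r,n}$.
\end{remark}

We arrive at the converse of Proposition~\ref{prop:basic}(a), which is the main result of this section.

\begin{theorem}\label{thm:all}
Let $\{\eps_n\}_{n\in\N}\subseteq[0,1]$ satisfy $\eps_{n+m}\le\eps_n\eps_m$ for all $n,m$. Then there is a spline $\sigma$ as in Theorem~\ref{thm:depth} such that, for every $d\in\N$, there is $C\in\N$ with
\[
 W_{Cn}\le\eps_n\qquad\text{and}\qquad\eps_{Cn}\le W_n\qquad\text{for all }n\in\N.
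\]
If moreover $0<\eps_n\to0$, then $C$ can be chosen so that a single $f$ in the unit ball of $C(I^d)$ satisfies $E(f,\NN_n)_{L^1(I^d)}\ge\eps_{Cn}$ for all $n$.
\end{theorem}

\begin{proof}
The sequence $\lambda_n=\log(1/\eps_n)\in[0,\infty]$ is superadditive and nondecreasing. Apply Theorem~\ref{thm:depth} with $\beta(r)=\max_{k\le r}\lceil\lambda_k/k\rceil$. Since $\NN_n=\NN_{n,n}$, we get
\[
 W_{2C_dn}\le2^{-n\beta(n)}\le\eps_n\qquad\text{and}\qquad W_n\ge2^{-4n\beta(n)}.
\]
It remains to find $C$ with $4n\beta(n)\le\lambda_{Cn}$, and we may assume $\beta(n)>0$. Let $k_0\le n$ be the first index with $\lambda_{k_0}>0$, and put $c=\min\{1,\lambda_{k_0}/k_0\}$. Then $\max_{k\le n}\lambda_k/k\ge c\beta(n)/2$. For $k\le n$, superadditivity gives $\lambda_{Cn}\ge\fl{Cn/k}\lambda_k\ge Cn\lambda_k/(2k)$. Hence $\lambda_{Cn}\ge cCn\beta(n)/4$, and any $C\ge\max\{2C_d,16/c\}$ will do.

If $0<\eps_n\to0$, then $\sigma$ is in case (G). The last claim follows from Theorem~\ref{thm:entropy}(b) after enlarging $C$.
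\end{proof}

\section{A negative result that depends on the number of variables}
\label{sec:dimension}

For one hidden layer, the negative result of \cite{ALRV} requires $d\ge2$. With several layers, Kolmogorov's theorem and Theorem~\ref{thm:entropy} both suggest that the dimension no longer matters. We show that it can.

Let $\omega_0,\omega_1,\dots$ be a sequence of zeros and ones that contains every finite word, for example the binary expansions of the natural numbers written one after another. Call $[k+1-2^{-k-1},k+1]$, $k\ge0$, the $k$-th \emph{ramp}. The ramps have total length one. In this section $\sigma$ is the continuous function that equals $\omega_0$ on $(-\infty,0]$, equals $\omega_k$ on $[k,k+1-2^{-k-1}]$, and is affine on each ramp.

A \emph{ridge set} in $\R^2$ is a set $\{x\colon v\cdot x\in S\}$, where $v$ is a unit vector and $S\subseteq\R$ is a Borel set.

\begin{lemma}\label{lem:pieces}
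For all $n\in\N$ and $\delta>0$ there is $K$ with the following property. For every $g\in\NN_n^{\sigma,2}$ there are at most $K$ disjoint sets, each the intersection of $I^2$ with $n$ ridge sets, which cover $I^2$ up to measure $\delta$ and on each of which $g$ is affine.
\end{lemma}

\begin{proof}
Start with the single set $I^2$ and $K_0=1$. Suppose that $u_1,\dots,u_{i-1}$ are affine on each of at most $K_{i-1}$ sets, and put $R=nK_{i-1}/\delta$. On each of these sets, $t_i$ agrees with an affine function $\ell(x)=w\cdot x+b$. The points where $\ell(x)$ lies in no ramp form two parts, according as $\sigma(\ell(x))$ is $0$ or $1$.

If $\|w\|_\infty\le R$, then $\ell(I^2)$ meets at most $2R+2$ ramps, and we make one further part for each of them. If $\|w\|_\infty>R$, then $\ell$ maps a subset of $I^2$ of measure at most $1/R$ into the ramps, and we discard this subset.

Each new part is cut out by one more ridge set, and $u_i$ is affine on it. There are at most $K_i=(2R+4)K_{i-1}$ new parts, and we have discarded measure at most $\delta/n$.
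\end{proof}

The next lemma is a simple instance of the multilinear oscillatory estimates of \cite{CLTT}. We give the proof, because we need uniformity in the directions.

\begin{lemma}\label{lem:osc}
Let $s\in\N$ and $P(x)=\operatorname{Re}\,(x_1+ix_2)^{s+1}$. Then
\[
 \int_{I^2}e^{i\lambda P(x)}\prod_{j=1}^sa_j(v_j\cdot x)\,dx\longrightarrow0\qquad\text{as }\lambda\to\infty,
\]
uniformly over all unit vectors $v_j$ and all Borel functions $a_j$ with $|a_j|\le1$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be a unit vector orthogonal to $v_j$. If $\varphi$ is bounded and vanishes outside $I^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
 \Big|\int\varphi(x)a_j(v_j\cdot x)\,dx\Big|^2
 &\le2\int_\R\Big|\int_\R\varphi(tv_j+h\tau_j)\,dh\Big|^2dt\\
 &=2\int_{-2}^2\int\varphi(x+h\tau_j)\overline{\varphi(x)}\,dx\,dh .
\end{align*}
This removes $a_j$, and replaces every other factor $a_l$ by another function of $v_l\cdot x$ bounded by one. Apply it for $j=1,\dots,s$, together with the Cauchy--Schwarz inequality in the variables $h$ already introduced. If $J$ is the integral in the statement, we obtain
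\[
 |J|^{2^s}\le C_s\int_{[-2,2]^s}\Big|\int_{G_h}\exp\big(i\lambda\,\Delta_{h_1\tau_1}\cdots\Delta_{h_s\tau_s}P(x)\big)\,dx\Big|\,dh .
\]
Here $\Delta_yP(x)=P(x+y)-P(x)$, and $G_h\subseteq I^2$ is an intersection of translates of $I^2$, hence a rectangle. The iterated difference is affine in $x$, and its gradient has length $(s+1)!\,|h_1\cdots h_s|$. So the inner integral has modulus at most $\min\{1,C/(\lambda|h_1\cdots h_s|)\}$. Dominated convergence finishes the proof.
\end{proof}

\begin{theorem}\label{thm:dimension}
The activation function $\sigma$ of this section has the following properties.
\begin{itemize}
\item[(a)] If $d=1$, then $E(f,\NN_{1,n})_{C(I)}\le2^{-n}\|f\|_\infty$ for all $f\in C(I)$ and $n\in\N$.
\item[(b)] If $d\ge2$, then for every null-sequence $\{\eps_n\}$ there is $f\in C(I^d)$ such that
\[
 E(f,\NN_n)_{C(I^d)}\ge E(f,\NN_n)_{L^1(I^d)}\ge\eps_n\qquad\text{for all }n\in\N .
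\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\|f\|_\infty\le1$ and $\eta>0$. Choose $M$ so that $f$ varies by at most $\eta$ on intervals of length $1/M$. Choose $k_0$ such that, for $0\le k\le M$, we have $\omega_{k_0+k}=1$ exactly when $f(k/M)\ge0$. The function $g(x)=\sigma(k_0+Mx)-1/2$ is bounded by $1/2$ in modulus. It equals $1/2$ where $f>\eta$, and $-1/2$ where $f<-\eta$. Thus $\|f-g\|_\infty\le1/2+\eta$. Hence $W_{1,1}\le1/2$, and Proposition~\ref{prop:basic}(a) gives the claim.

(b) By Proposition~\ref{prop:basic}(b), it suffices to show that $\oW_n\ge1/2$ for all $n$. By Fubini's theorem we may assume $d=2$. Fix $\delta>0$, take $P$ from Lemma~\ref{lem:osc} with $s=n+1$, and put $f_\lambda=\cos(\lambda P)$. That lemma shows in particular that $\int_{I^2}f_\lambda^2\to1/2$.

Let $g\in\NN_n$. On each of the sets from Lemma~\ref{lem:pieces}, $T(g)$ is a function of one linear form and is bounded by one. So Lemma~\ref{lem:osc} applies to the integral of $f_\lambda T(g)$ over each of these at most $K$ sets. Uniformly in $g$, as $\lambda\to\infty$, we get
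\[
 \|f_\lambda-g\|_{L^1}\ge\|f_\lambda-T(g)\|_{L^1}\ge\int_{I^2}f_\lambda\big(f_\lambda-T(g)\big)\ge\frac12-\delta-o(1).
\]
Since $\delta$ was arbitrary, $\oW_n\ge1/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:dimension} shows that the rounding hypothesis cannot be dropped from Theorem~\ref{thm:entropy}. The narrowness of the ramps is what matters here. If the same digits $\omega_k$ are interpolated linearly between consecutive integers, the resulting activation function rounds, because the sequence contains arbitrarily long words $0101\dots$. It also has $h_1>0$, so it gives geometric convergence in every dimension. We do not know whether some activation function, necessarily one that does not round, is in case (G) for $d=2$ and in case (L) for $d=3$.
\end{remark}

\end{document}
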